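\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{{\cal N}}
\newcommand{\IND}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf The Price of Learning without Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the sample size that Empirical Risk Minimization needs in a convex, centrally symmetric class when one is guaranteed only the $L_2$ geometry of the class and a small-ball condition.

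For every such class and at every noise level, the answer is given by a single dimension: the size of the largest independent sample that the localized class can shatter, among all distributions whose covariance is at most the prescribed one. No logarithmic factor is lost. The main step converts an approximate fit of random signs into exact interpolation of an entire sample.

We compute this dimension for every body that is invariant under permutations and changes of sign. In particular, ERM in the unit ball of $\ell_1^n$ is consistent under the small-ball condition alone if and only if $n=o(N^2)$, whereas the Rademacher-based bounds require $n=O(N)$.
\end{abstract}

\section{Introduction} \label{sec:intro}

The question studied here is how much data Empirical Risk Minimization (ERM) needs when a small-ball condition is all that is known about the tails of the class.

Using an orthonormal basis of its span, any finite-dimensional class of square-integrable functions can be written as $\{\inr{X,t} : t \in T\}$. Here $T \subset \R^n$ and $X$ is {\it isotropic}, that is, $\E\inr{X,t}^2=\|t\|_2^2$ for every $t \in \R^n$. The set $T$ records the $L_2$ geometry of the class, and $X$ records everything else. Throughout, $T$ is a {\it convex body}, by which we mean a compact, convex, centrally symmetric set, and $d_T=\max_{t \in T}\|t\|_2$. No constant depends on $n$, and $a \sim b$ means that $a/b$ lies between two positive absolute constants.

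Given a target $Y \in L_2$, let $t^*$ be the minimizer in $T$ of $\E(\inr{X,t}-Y)^2$, and call $\xi=\inr{X,t^*}-Y$ the noise. It need not be independent of $X$. Given independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, an {\it empirical minimizer} is any $\hat t \in T$ that minimizes $\sum_{i=1}^N (\inr{X_i,t}-Y_i)^2$. We say that $X$ satisfies the {\it small-ball condition with constant $\kappa$} if
$$
Pr\left(|\inr{X,t}| \geq \kappa\|t\|_2\right) \geq \kappa \quad \mbox{for every } t \in \R^n.
$$

We start from the main result of \cite{Men}. Let $(\eps_i)$ be independent random signs, let $B_p^n$ be the unit ball of $\ell_p^n$, and put $H_r=(T-t^*) \cap rB_2^n$. Set
\begin{align*}
\beta_N^*(\gamma)&=\inf\Bigl\{r>0 : \E\sup_{h \in H_r}\Bigl|\sum_{i=1}^N \eps_i\inr{X_i,h}\Bigr| \leq \gamma Nr\Bigr\},
\\
\alpha_N^*(\gamma,\delta)&=\inf\Bigl\{r>0 : Pr\Bigl(\sup_{h \in H_r}\Bigl|\sum_{i=1}^N \eps_i\xi_i\inr{X_i,h}\Bigr| \leq \gamma Nr^2\Bigr) \geq 1-\delta\Bigr\}.
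\end{align*}

\begin{Theorem} \label{thm:Men} \cite{Men}
For every $0<\kappa<1$ there are positive constants $\gamma_1,\gamma_2$ and $c$ for which the following holds. If $X$ is isotropic and satisfies the small-ball condition with constant $\kappa$, then with probability at least $1-\delta-2\exp(-cN)$,
$$
\|\hat t-t^*\|_2 \leq 2\max\left\{\alpha_N^*(\gamma_1,\delta/4),\beta_N^*(\gamma_2)\right\}.
$$
\end{Theorem}

\subsection{What Theorem \ref{thm:Men} leaves open}

Theorem \ref{thm:Men} assumes nothing about the upper tails of $X$, but its conclusion depends on them through $\alpha_N^*$ and $\beta_N^*$. It does not say what the small-ball condition guarantees by itself.

\begin{Problem} \label{prob}
Given $T$, an accuracy $r$ and a noise level $\sigma$, find the smallest $N$ for which ERM attains the accuracy $r$ for {\rm every} isotropic $X$ that satisfies the small-ball condition.
\end{Problem}

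Let us describe what is known. Denote by $G$ the standard gaussian vector in $\R^n$ and set $\ell_*(K)=\E\sup_{t \in K}\inr{G,t}$.

\begin{description}
\item{1.} {\bf Additional moments:} Bounds in terms of $\ell_*$ hold when $X$ is subgaussian \cite{LM1}. For bodies with enough symmetries, about $\log n$ subgaussian moments suffice \cite{LM2,Men-mult}.

\item{2.} {\bf Counterexamples:} Lecu\'e and Mendelson \cite{LM2} used spiky measurements to show that with fewer moments, $\ell_1$ minimization may require a sample size that is polynomial in $n$. Recently, Zhao \cite{Zhao} and Fu, Xu, Zhang and Tao \cite{FXZT} showed that a small-ball condition and $\ell_*$ do not control restricted eigenvalues.

\item{3.} {\bf General upper bounds:} The estimates in \cite{Men-rem,LRS}, like Theorem \ref{thm:Men}, involve averages that depend on $X$. The bound in \cite{FXZT} that holds for all isotropic small-ball vectors involves the affine dimension and the radius of the indexing set.

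\item{4.} {\bf Other procedures:} Under an $L_4$--$L_2$ norm equivalence, a tournament that has access to an $L_2$ distance oracle attains gaussian rates \cite{BM}. This gives no information on ERM.
\end{description}

To see the size of the gap, let $T=B_1^n$ and $Y=0$, and let $J$ be uniformly distributed in $\{1,...,n\}$. Let $X$ equal $G$ with probability $1/2$, equal $\eps\sqrt{nN}e_J$ with probability $1/(2N)$, and vanish otherwise. This vector is isotropic and satisfies the small-ball condition with an absolute constant. With constant probability the sample contains exactly one spike, so for $r \leq 1$ the expectation in the definition of $\beta_N^*$ is at least $cr\sqrt{nN}$. Hence Theorem \ref{thm:Men} says nothing until $N$ is proportional to $n$.

We will show that the answer to Problem \ref{prob} for $B_1^n$ is
$$
\min\Bigl\{n,\frac{\sqrt n}{r}\Bigr\} \cdot \max\Bigl\{1,\frac{\sigma^2}{r^2}\Bigr\},
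$$
and that the answer factors in the same way for every convex body.

\section{Towards a geometric answer}

\subsection{Bypassing the Rademacher averages}

In the example above, one sample point makes the Rademacher average huge. Yet that point cannot mislead ERM, because a function that is very large on it pays the square of that value in empirical loss. It is therefore natural to keep only the functions whose empirical norm is moderate.

Call $X$ {\it sub-isotropic} if $\E\inr{X,t}^2 \leq \|t\|_2^2$ for every $t$. Given a convex body $K$ and independent copies $X_1,...,X_N$ of a symmetric, sub-isotropic vector, set
\begin{equation} \label{eq:LQ}
L(t)=\frac{1}{\sqrt N}\sum_{i=1}^N\inr{X_i,t}, \qquad Q(t)=\frac1N\sum_{i=1}^N\inr{X_i,t}^2,
\end{equation}
and
$$
\Theta=\sup\left\{L(t) : t \in K, \ Q(t) \leq 1\right\}.
$$
Using the quadratic term in this way is a known idea; it underlies the offset complexities of Liang, Rakhlin and Sridharan \cite{LRS}. The difficulty is to find how large $\Theta$ can be when only the covariance of $X$ is controlled.

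\subsection{One parameter for two regimes}

We say that $K$ {\it shatters} $x_1,...,x_k \in \R^n$ if for every $b \in [-1,1]^k$ there is $t \in K$ with $\inr{x_i,t}=b_i$ for all $i$. By separation, this is equivalent to
\begin{equation} \label{eq:dual}
\sup_{t \in K}\Bigl\langle\sum_{i=1}^k a_ix_i,t\Bigr\rangle \geq \|a\|_1 \quad \mbox{for every } a \in \R^k.
\end{equation}
Shattering is preserved by changing the signs of the $x_i$'s and by passing to subsets.

\begin{Definition} \label{def:D}
For $0<r \leq d_T$ put $K_r=r^{-1}T \cap B_2^n$. Let $D(T,r)$ be the largest integer $k$ for which there is a sub-isotropic vector $Z$ such that, with probability at least $1/2$, $K_r$ shatters $k$ independent copies of $Z$.
\end{Definition}

Since $K_r$ contains a unit vector, $1 \leq D(T,r) \leq n$. The parameter depends only on the Euclidean geometry of $T$ at the single scale $r$. It describes the crudest possible obstruction: a sample on which the class fits all labels of size $r$ exactly.

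The definition is modelled on the combinatorial dimension \cite{ABCH}, but the classical theory of that dimension is not enough for Problem \ref{prob}. Elton's theorem and its sharp versions \cite{Elt,MV} produce a shattered {\it subset} of the sample, while in a noise-free problem ERM has to interpolate {\it all} of it. And the general upper bound on averages in \cite{RV} is an integral of the dimension over all scales.

Both difficulties are resolved by a feature that the distribution-free setting does not have: normalized sums of independent, symmetric, sub-isotropic vectors are sub-isotropic. Thus a distribution that is mildly bad may be combined with itself to produce one that is much worse.

\section{The main result} \label{sec:main}

\begin{Theorem} \label{thm:main}
There exist absolute constants $c_0$ and $\kappa_0$, and for $0<\kappa<1$ and $q>4$ there exist constants $c_1(\kappa,q)$, $c_2(\kappa)$ and $c_3(\kappa)$, all positive, for which the following holds. Let $T \subset \R^n$ be a convex body, let $0<r \leq d_T$ and $\sigma \geq 0$, and set
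$$
N^*=D(T,r) \cdot \max\left\{1,\frac{\sigma^2}{r^2}\right\}.
$$
\begin{description}
\item{1.} Let $X$ be isotropic and satisfy the small-ball condition with constant $\kappa$, and assume that $\E(|\xi|^q|X) \leq \sigma^q$ almost surely. If $0<\delta<1$ and $N \geq c_1\delta^{-2}N^*$, then with probability at least $1-\delta$, every empirical minimizer satisfies
$$
\|\hat t-t^*\|_2<2r.
$$
If $|\xi| \leq \sigma$ almost surely and $N \geq c_2N^*$, the same holds with probability at least $1-\exp(-c_3N\min\{1,r^2/\sigma^2\})$.

\item{2.} If $N \leq c_0N^*$, there are an isotropic $X$ that satisfies the small-ball condition with constant $\kappa_0$ and a target with $|\xi| \leq \sigma$, for which, with probability at least $9/10$, some empirical minimizer satisfies
$$
\|\hat t-t^*\|_2 \geq r/10.
$$
If $N \leq c_0D(T,r)$ one may take $Y=0$.
\end{description}
\end{Theorem}

Theorem \ref{thm:main} solves Problem \ref{prob} for every convex body and every $\kappa \leq \kappa_0$, up to constant factors in the accuracy and in the sample size. Its proof is presented in Section \ref{sec:proof}.

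One outcome can be stated without mentioning $D(T,r)$. When $Y=0$, the set of empirical minimizers is the {\it version space}
$$
\{t \in T : \inr{X_i,t}=0 \mbox{ for every } 1 \leq i \leq N\}.
$$
It was suggested in \cite{Men} that a large version space is the reason for errors when the noise level is low. In the worst case over $X$, the version space accounts for the errors at {\it every} noise level.

\begin{Corollary} \label{cor:version}
Let $0<r \leq d_T$. Assume that for every isotropic $X$ that satisfies the small-ball condition with constant $\kappa_0$, the version space of a sample of size $N_0$ is contained in $(r/20)B_2^n$ with probability at least $1/2$. Then the first part of Theorem \ref{thm:main} holds with $N_0/c_0$ in place of $D(T,r)$.
\end{Corollary}

Indeed, by the second part of the theorem, $N_0>c_0D(T,r)$.

\subsection{From approximate fitting to interpolation}

Both parts of Theorem \ref{thm:main} rest on the next result. Its assumption is that $K$ fits a sample approximately, with a probability that may be exponentially small. Its conclusion is that $K$ fits a different sample exactly, with high probability, and after an arbitrary independent perturbation.

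\begin{Theorem} \label{thm:boost}
There exist absolute constants $\eta,c_0>0$ for which the following holds. Let $K$ be a convex body, let $S_1,...,S_M$ be independent copies of a symmetric, sub-isotropic vector $S$, and assume that
\begin{equation} \label{eq:approx}
Pr\Bigl(\exists t \in K : \ \sum_{l=1}^M(\inr{S_l,t}-1)^2 \leq \frac{M}{64}\Bigr) \geq \frac12\exp(-\eta M).
\end{equation}
Then for every integer $1 \leq k \leq c_0M$ there is a symmetric, sub-isotropic vector $Z$ with the following property. If $x_0 \in \R^n$ and $H$ is any random vector that is independent of $Z$, then with probability at least $0.99$, $K \cap x_0^\perp$ shatters $k$ independent copies of $Z+H$.
\end{Theorem}

It leads to a subgaussian estimate on $\Theta$ that requires only two moments.

\begin{Theorem} \label{thm:theta}
There exist absolute constants $c$ and $C$ for which the following holds. Let $K=K_r$ and $D=D(T,r)$. For every $N$ and every symmetric, sub-isotropic $X$,
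$$
\E\exp(c\Theta^2) \leq \exp(CD) \quad \mbox{and} \quad \E\Theta^2 \leq CD.
$$
\end{Theorem}

This is sharp for every body. If $Z$ is the vector from Definition \ref{def:D}, $X=\eps Z$ and $N=D$, then $\Theta^2=D$ with probability at least $1/2$.

\subsection{Is the assumption on the noise optimal?}

The condition $q>4$ cannot be replaced by any $2 \leq q<4$, even for symmetric noise that is independent of $X$.

Let $T=B_1^n$ and $N=n$, and let $X$ equal $G$ or $\eps\sqrt ne_J$, each with probability $1/2$. Let $Y$ be symmetric and independent of $X$, with $|Y|=3\sqrt n$ with probability $1/n$ and $Y=0$ otherwise. Thus $t^*=0$ and $\sigma=3n^{1/2-1/q}$. With probability at least $1/(4e)$, exactly one $Y_i$ is nonzero, the corresponding $X_i$ is a spike $\pm\sqrt ne_j$, and, by Markov's inequality, $\sum_l\inr{X_l,e_j}^2 \leq 3n$. On that event ERM minimizes
$$
\sum_{l=1}^N\inr{X_l,t}^2 \pm 6nt_j.
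$$
The minimum is at most $-3n$, which forces $|\hat t_j| \geq 1/2$. However, for $r=1/4$, Theorem \ref{thm:sym} below gives $N^* \sim n^{3/2-2/q}=o(N)$.

An interplay between the moments of the noise and the rate of ERM was found by Han and Wellner \cite{HW} for classes that satisfy entropy conditions.

\section{Some Examples} \label{sec:examples}

Definition \ref{def:D} is convenient for upper bounds on $D(T,r)$, and Theorem \ref{thm:theta} for lower bounds. The statements in this section are proved in Section \ref{sec:add}.

Let $h(K)=\inf\{\|A\|_{HS} : K \subset AB_2^n\}$, where $\|A\|_{HS}$ is the Hilbert--Schmidt norm of the $n \times n$ matrix $A$.

\begin{Theorem} \label{thm:general}
There exist absolute constants $c$ and $C$ for which, for every convex body $T$ and $0<r \leq d_T$,
\begin{equation} \label{eq:general}
c\max\left\{\ell_*^2(K_r),h(K_r)\right\} \leq D(T,r) \leq 2h^2(K_r).
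\end{equation}
If $T$ is an ellipsoid, then $D(T,r) \sim \ell_*^2(K_r)$. If $T$ is a ball of the nuclear norm on $d \times d$ matrices, then $D(T,r) \leq C\ell_*^2(K_r)\log(2d)$.
\end{Theorem}

Thus, for a family of classes, the small-ball condition yields a dimension-free guarantee precisely when the localized classes are contained in ellipsoids of bounded Hilbert--Schmidt norm. Compared with the gaussian parameter $\ell_*^2(K_r)$, heavy tails cost nothing for ellipsoids and at most a logarithm for the nuclear norm.

We will also see that when $t^*=0$, the inequality defining $\beta_N^*$ can fail at the level $r$ as long as $N \leq ch^2(K_r)$. Hence the dimension in Theorem \ref{thm:main} is never larger, up to a constant, than the one obtained from Theorem \ref{thm:Men} in the worst case. It may be as small as its square root.

For bodies with many symmetries there is an explicit formula.

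\begin{Theorem} \label{thm:sym}
Let $T \subset \R^n$ be a convex body that is invariant under permutations and changes of sign of the coordinates. For every $0<r \leq d_T$,
$$
D(T,r) \sim \max_{t \in T}\ \sum_{j=1}^n\min\Bigl\{1,\frac{nt_j^2}{r^2}\Bigr\}.
$$
In particular, $D(RB_p^n,r) \sim \min\{n,(R\sqrt n/r)^p\}$ for $1 \leq p \leq 2$ and $r \leq R$.
\end{Theorem}

\subsection{The persistence problem}

Let $T=RB_1^n$, which is the main example in \cite{Men}. Combining Theorem \ref{thm:main} and Theorem \ref{thm:sym} and solving for $r$ gives the following.

\begin{Corollary} \label{cor:persist}
Fix $\kappa \leq \kappa_0$ and $q>4$. Consider all isotropic vectors that satisfy the small-ball condition with constant $\kappa$ and all targets with $\E(|\xi|^q|X) \leq \sigma^q$. There is an absolute constant $c$ for which, if $N \leq cn$, the best accuracy that is guaranteed for every empirical minimizer in $RB_1^n$ with probability $3/4$ is
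$$
\min\left\{R,\ \max\left\{\frac{R\sqrt n}{N},\Bigl(\frac{\sigma^2R\sqrt n}{N}\Bigr)^{1/3}\right\}\right\},
$$
up to factors that depend only on $\kappa$ and $q$.

Moreover, if $R$ and $\sigma$ are fixed and $n=n(N)$ is arbitrary, the error tends to zero in probability, uniformly over these problems, if and only if $n=o(N^2)$.
\end{Corollary}

For bounded, independent coordinates and bounded, independent noise, the two terms obtained in \cite{Men} are $R/\sqrt N$ and $(\sigma R/\sqrt N)^{1/2}$, up to logarithms. Without concentration the exponents change in both regimes.

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

We use two standard facts. The first is concentration in the Hamming distance $d_H$ (see \cite{Tal}, Proposition 2.1.1): in a product of $M$ probability spaces,
\begin{equation} \label{eq:hamming}
Pr(A) \cdot Pr\left(d_H(\cdot,A) \geq u\right) \leq \exp(-u^2/2M).
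\end{equation}
The second is the contraction principle, in the form established in the proof of Theorem 4.12 in \cite{LT}. If $\Psi$ is convex and increasing, each $\varphi_i$ is $\omega_i$-Lipschitz with $\varphi_i(0)=0$, and $U \subset \R^{N+1}$ is bounded, then
\begin{equation} \label{eq:contraction}
\E\Psi\Bigl(\sup_{u \in U}\Bigl(u_0+\sum_{i=1}^N\eps_i\varphi_i(u_i)\Bigr)\Bigr) \leq \E\Psi\Bigl(\sup_{u \in U}\Bigl(u_0+\sum_{i=1}^N\eps_i\omega_iu_i\Bigr)\Bigr).
\end{equation}

\subsection{Exact interpolation}

The first step shows that \eqref{eq:approx} improves itself, and that it survives the passage to a subspace of small proportional codimension.

\begin{Lemma} \label{lemma:robust}
There exist absolute constants $\theta,\eta>0$ for which the following holds. Assume \eqref{eq:approx} and let $F \subset \R^n$ be a subspace of dimension at most $\theta M$. With probability at least $1-3\exp(-\eta M)$, there is $t \in K \cap F^\perp$ for which
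\begin{equation} \label{eq:robust}
\sum_{l=1}^M\inr{S_l,t} \geq \frac M6 \quad \mbox{and} \quad \sum_{l=1}^M|\inr{S_l,t}| \leq 2M.
\end{equation}
\end{Lemma}

\proof
Fix $0<\theta \leq 1/16$ for which $(e/\theta)^\theta65^{2\theta} \leq e^{1/256}$, and set $\eta=\theta^2/4$. Apply \eqref{eq:hamming} to the event in \eqref{eq:approx}. With probability at least $1-2\exp(-\eta M)$, there are $I \subset \{1,...,M\}$ with $|I| \leq \theta M$ and $t_0 \in K$ for which $\sum_{l \notin I}(\inr{S_l,t_0}-1)^2 \leq M/64$. In particular,
\begin{equation} \label{eq:t0}
\sum_{l \notin I}\inr{S_l,t_0} \geq \Bigl(\frac78-\theta\Bigr)M \quad \mbox{and} \quad \sum_{l \notin I}\inr{S_l,t_0}^2 \leq 4M.
\end{equation}

By symmetry we may write $S_l=\eps_lx_l$, with signs that are independent of $(x_l)$. Condition on $(x_l)$. For each $I$ with $|I| \leq \theta M$, set
$$
V_I=\Bigl\{t \in K : \sum_{l \notin I}\inr{x_l,t}^2 \leq 4M\Bigr\},
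$$
and let $\Pi_I$ be the orthogonal projection onto $F+{\rm span}\{x_l : l \in I\}$. Note that $\sum_{l \notin I}|\inr{x_l,t}| \leq 2M$ for $t \in V_I$. The set $\Pi_IV_I$ is a convex body of dimension at most $2\theta M$. By the volumetric estimate there is $\cN_I \subset V_I$, of cardinality at most $65^{2\theta M}$, for which
$$
\Pi_IV_I \subset \Pi_I\cN_I+\frac1{32}\Pi_IV_I.
$$
None of these sets depends on the signs. By Hoeffding's inequality, for each $z \in \cN_I$,
$$
Pr_\eps\Bigl(\sum_{l \notin I}\eps_l\inr{x_l,z}>\frac M4\Bigr) \leq \exp(-M/128).
$$
There are at most $(e/\theta)^{\theta M}65^{2\theta M}$ pairs $(I,z)$. Hence, with probability at least $1-\exp(-M/256) \geq 1-\exp(-\eta M)$, all these sums are at most $M/4$.

Assume that both events hold, and let $I$ and $t_0$ be as in \eqref{eq:t0}. Then $t_0 \in V_I$, and therefore $t_0=z+u/32+w$, where $z \in \cN_I$, $u \in V_I$ and $\Pi_Iw=0$. The vector $w$ is orthogonal to $F$ and to $S_l$ for $l \in I$. Since $V_I$ is convex and symmetric, $w \in 3V_I$. Finally,
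$$
\sum_{l=1}^M\inr{S_l,w}=\sum_{l \notin I}\inr{S_l,w} \geq \Bigl(\frac78-\theta-\frac14-\frac1{16}\Bigr)M \geq \frac M2,
$$
and $t=w/3$ satisfies \eqref{eq:robust}.
\endproof

The vector $Z$ will be a weighted sum of copies of $S$, with one layer for each degree of sparsity of the coefficients in \eqref{eq:dual}. The weights imitate the series representation of a $4/3$-stable vector; such series were used by Pisier \cite{Pis} to construct $\ell_p^k$ subspaces. We have no upper bound on the terms of the sum, so a net argument is not available. Instead, we pass to a subspace on which all the unwanted terms vanish. A related projection argument appears in Tikhomirov's work on the smallest singular value \cite{Tik}.

\vskip0.3cm
\noindent{\bf Proof of Theorem \ref{thm:boost}.}
Let $c_0 \leq \theta/2$ be specified below. For integers $0 \leq j \leq \log_2k$ put
$$
m_j=\lceil2^{j+1}M/k\rceil \leq 2^{j+2}M/k, \qquad w_j=\frac{2^{-j/4}}{2\sqrt{m_j}},
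$$
and set
$$
Z=\sum_jw_j\sum_{s=1}^{m_j}S_{j,s},
$$
where the $S_{j,s}$ are independent copies of $S$. Since $\sum_jm_jw_j^2 \leq \frac14\sum_{j \geq 0}2^{-j/2}<1$, the symmetric vector $Z$ is sub-isotropic. Let $W_1,...,W_k$ be independent copies of $Z+H$, and denote by $S_{i,j,s}$ the copies of $S$ that appear in $W_i$.

Fix a nonzero $v \in \{-1,0,1\}^k$ and let $J$ be its support. Let $j$ be the integer for which $2^{-j-1}k<|J| \leq 2^{-j}k$. Then $|J|m_j \geq M$, so we may fix a set $\Sigma \subset J \times \{1,...,m_j\}$ of cardinality $M$. For $1 \leq i \leq k$ write
$$
W_i=W_i'+w_j\sum_{\{s : (i,s) \in \Sigma\}}S_{i,j,s}.
$$
The subspace $F={\rm span}\{x_0,W_1',...,W_k'\}$ has dimension at most $2k \leq \theta M$. It is independent of the vectors $(v_iS_{i,j,s})_{(i,s) \in \Sigma}$, which are $M$ independent copies of $S$. Apply Lemma \ref{lemma:robust} conditionally on $F$. With probability at least $1-3\exp(-\eta M)$ there is $t_v \in K \cap F^\perp$ that satisfies \eqref{eq:robust} for those $M$ vectors.

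If $c_0$ is small enough then $3^{k+1}\exp(-\eta M) \leq 0.01$. Thus, with probability at least $0.99$, $t_v$ exists for every $v$. We will verify \eqref{eq:dual} for $K \cap x_0^\perp$ on that event.

By homogeneity, let $a \in \R^k$ satisfy $\|a\|_1=k$. Set $\beta=25/24$, and put
$$
J_p=\{i : \beta^p \leq |a_i|<\beta^{p+1}\} \quad (p \in \mathbb Z), \qquad \tau=\max_p\beta^p(|J_p|/k)^{3/4}.
$$
The coordinates smaller than $1/2$ contribute at most $k/2$ to $\|a\|_1$, and so
$$
\frac k2 \leq \sum_{\{p : \beta^{p+1}>1/2\}}\beta^{p+1}|J_p| \leq k\tau^{4/3}\sum_{\{p : \beta^{p+1}>1/2\}}\beta^{1-p/3}.
$$
The last series converges, implying that $\tau \geq c$ for an absolute constant $c>0$.

Let $p$ attain the maximum, set $v_i={\rm sign}(a_i)\IND_{\{i \in J_p\}}$, and let $j$ and $\Sigma$ be those associated with $v$. Since $t_v$ is orthogonal to every $W_i'$, it follows from \eqref{eq:robust} that
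$$
\Bigl\langle\sum_{i=1}^ka_iW_i,t_v\Bigr\rangle=w_j\sum_{(i,s) \in \Sigma}|a_i|\inr{v_iS_{i,j,s},t_v} \geq w_j\beta^p\Bigl(\frac M6-\frac{2M}{24}\Bigr)=\frac{w_j\beta^pM}{12}.
$$
Also,
$$
w_j \geq \frac14\,2^{-3j/4}\sqrt{\frac kM} \geq \frac14\Bigl(\frac{|J_p|}{k}\Bigr)^{3/4}\sqrt{\frac kM}.
$$
Therefore the inner product is at least $c\sqrt{kM}/48$, which is at least $k=\|a\|_1$ if $c_0 \leq (c/48)^2$.
\endproof

\subsection{The upper bound}

For the rest of Section \ref{sec:proof}, $K=K_r$ and $D=D(T,r) \geq 1$.

\vskip0.3cm
\noindent{\bf Proof of Theorem \ref{thm:theta}.}
Both estimates follow by integrating the tail bound
\begin{equation} \label{eq:tail}
Pr(\Theta \geq 16\sqrt M) \leq \exp(-\eta M) \quad \mbox{for every integer } M \geq (D+1)/c_0.
\end{equation}
Assume that \eqref{eq:tail} fails for some $M$. As $\Theta \leq \sqrt N$, one has $M \leq N$. Put $m=\lfloor N/M\rfloor$, so that $N/2 \leq mM \leq N$. Let $\pi$ be a uniformly distributed permutation of $\{1,...,N\}$ that is independent of the sample, and set
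$$
S_l=\frac1{\sqrt m}\sum_{(l-1)m<i \leq lm}X_{\pi(i)}, \qquad 1 \leq l \leq M.
$$
These vectors are independent, identically distributed, symmetric and sub-isotropic.

Fix a sample for which $\Theta \geq 16\sqrt M$. Some $t_1 \in K$ satisfies $Q(t_1) \leq 1$ and $N^{-1}\sum_i\inr{X_i,t_1} \geq 16/\sqrt{2m}$. Multiplying $t_1$ by a factor of at most $\sqrt2/16$ gives $t \in K$ with
$$
\frac1N\sum_{i=1}^N\inr{X_i,t}=\frac1{\sqrt m} \quad \mbox{and} \quad Q(t) \leq \frac1{128}.
$$
With respect to $\pi$, each $\inr{S_l,t}$ has mean $1$. Its variance is at most $Q(t)$, because draws without replacement are negatively correlated. By Markov's inequality, $\sum_l(\inr{S_l,t}-1)^2 \leq M/64$ with $\pi$-probability at least $1/2$.

Hence \eqref{eq:approx} holds. Applying Theorem \ref{thm:boost} with $k=D+1$, $H=0$ and $x_0=0$ contradicts the definition of $D$.
\endproof

To handle heavy-tailed noise, one has to understand weak quadratic penalties. Using the notation of \eqref{eq:LQ}, for $b>0$ set
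$$
\Lambda_b=\sup_{t \in K}\left(L(t)-bQ(t)\right), \qquad \Phi(b)=\sup\E\Lambda_b,
$$
where the second supremum is over all $N$ and all symmetric, sub-isotropic $X$. By scaling, $L(t) \leq \Theta\max\{1,\sqrt{Q(t)}\}$ for every $t \in K$, and thus
\begin{equation} \label{eq:offset}
\Lambda_b \leq \Theta+\frac{\Theta^2}{4b}.
\end{equation}

\begin{Lemma} \label{lemma:Phi}
There is an absolute constant $C$ for which, for every $b>0$,
$$
\Phi(b) \leq C\left(\sqrt D+(D^2/b)^{1/3}\right).
$$
\end{Lemma}

\proof
If $b \geq \sqrt D$ then $\Phi(b) \leq C_1\sqrt D$, by \eqref{eq:offset} and Theorem \ref{thm:theta}.

Let $b<\sqrt D$ and fix $X$ and $N$. Consider $m$ independent samples of size $N$, and let $t_1,...,t_m \in K$ be maximizers of $L-bQ$ for those samples. We may assume that they are independent, identically distributed and centred. Indeed, if $\psi$ is a measurable choice of a maximizer, one may use $\eps\psi(\eps X_1,...,\eps X_N)$ for an independent sign $\eps$.

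Let $\bar t=m^{-1}\sum_gt_g \in K$, and let $\bar L$ and $\bar Q$ be the functionals \eqref{eq:LQ} of the combined sample of size $mN$. Each $t_g$ is centred, independent of the other samples, and has Euclidean norm at most $1$. Hence, if $L$ and $Q$ refer to the first sample,
$$
\E\bar L(\bar t)=\frac{\E L(t_1)}{\sqrt m} \quad \mbox{and} \quad \E\bar Q(\bar t) \leq \frac{\E Q(t_1)+m-1}{m^2}.
$$
Therefore $\Phi(m^{3/2}b) \geq m^{-1/2}\E\Lambda_b-m^{1/2}b$, and
$$
\Phi(b) \leq \sqrt m\,\Phi(m^{3/2}b)+mb.
$$
Choose $m=\lceil(\sqrt D/b)^{2/3}\rceil$. Then $\Phi(m^{3/2}b) \leq C_1\sqrt D$ and $mb \leq 2\sqrt D$, and the claim follows.
\endproof

\noindent{\bf Proof of the first part of Theorem \ref{thm:main}.}
Write $P$ for the expectation and $P_N$ for the empirical mean. Put $\zeta=\xi/r$, $\gamma=\kappa^2$ and $\lambda=\gamma^2/4$. For $u \in K$ set $f_u=\inr{X,u}$ and $g_u=\gamma|f_u|+\zeta f_u$, and let
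$$
\Xi=\sup_{u \in K}\left((P-P_N)g_u-\lambda(P+P_N)f_u^2\right) \geq 0.
$$

Assume that some empirical minimizer satisfies $\|\hat t-t^*\|_2 \geq 2r$, and let $u=(\hat t-t^*)/\|\hat t-t^*\|_2$. Then $t^*+2ru \in T$, and since $T-T=2T$, $u \in K$. By convexity, the empirical loss of $t^*+2ru$ is at most that of $t^*$, which means that $P_Nf_u^2+P_N\zeta f_u \leq 0$. Thus
$$
P_Ng_u \leq \gamma P_N|f_u|-P_Nf_u^2 \leq \frac{\gamma^2}2-\frac12P_Nf_u^2.
$$
On the other hand, $P\zeta f_u \geq 0$ by the optimality of $t^*$, and $P|f_u| \geq \gamma$ by the small-ball condition. Hence $Pg_u \geq \gamma^2$, and as $Pf_u^2=1$, it follows that $\Xi \geq \lambda$. It remains to bound $Pr(\Xi \geq \lambda)$.

We symmetrize as in \cite{LRS}. Let $\Psi$ be convex and increasing. By Jensen's inequality, $\E\Psi(\Xi)$ does not decrease when $P$ is replaced by the empirical mean of an independent sample. Exchanging the $i$-th points of the two samples changes the sign of the $i$-th difference of values of $g_u$ and preserves the quadratic term, so random signs may be inserted. Separating the two samples by convexity and applying \eqref{eq:contraction} conditionally,
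\begin{equation} \label{eq:symm}
\E\Psi(\Xi) \leq \E\Psi(2\Xi'), \qquad \Xi'=\sup_{u \in K}\frac1N\sum_{i=1}^N\left(\eps_i\omega_i\inr{X_i,u}-\lambda\inr{X_i,u}^2\right),
\end{equation}
for any choice of $\omega_i=\omega(X_i,Y_i) \geq 1+|\zeta_i|$. Set $s=1+\sigma/r$ and note that $s^2 \leq 4\max\{1,\sigma^2/r^2\}$.

If $|\xi| \leq \sigma$, take $\omega=s$. Then $\Xi'=(s/\sqrt N)\Lambda_b$ for the vector $\eps X$ and $b=\lambda\sqrt N/s$. By \eqref{eq:offset},
$$
2\Xi' \leq \frac{2s\Theta}{\sqrt N}+\frac{s^2\Theta^2}{2\lambda N} \leq \frac\lambda2+\frac{3s^2\Theta^2}{\lambda N}.
$$
Let $c$ and $C$ be the constants from Theorem \ref{thm:theta}, and use \eqref{eq:symm} with $\Psi(x)=\exp(c\lambda Nx/(3s^2))$. This gives
$$
Pr(\Xi \geq \lambda) \leq \exp\Bigl(CD-\frac{c\lambda^2N}{6s^2}\Bigr),
$$
which is the claim for bounded noise.

In the general case take $\omega=1+|\zeta|$, so that $\E(\omega^q|X) \leq s^q$. Let $A_0=\{\omega \leq s\}$ and $A_l=\{2^{l-1}s<\omega \leq 2^ls\}$ for $l \geq 1$. For every $l \geq 0$,
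$$
\E(\omega^2\IND_{A_l}|X) \leq a_l^2, \quad \mbox{where} \quad a_l^2=s^22^{-(l-1)(q-2)}.
$$
Hence $X^{(l)}=\eps\omega\IND_{A_l}X/a_l$ is symmetric and sub-isotropic, and
$$
\IND_{A_l}\inr{X,u}^2 \geq \frac{a_l^2}{4^ls^2}\inr{X^{(l)},u}^2.
$$
Split the sum that defines $\Xi'$ according to the events $A_l$. By Lemma \ref{lemma:Phi},
$$
\E\Xi' \leq \sum_{l \geq 0}\frac{a_l}{\sqrt N}\,\Phi\Bigl(\frac{\lambda a_l\sqrt N}{4^ls^2}\Bigr) \leq C\sum_{l \geq 0}\left(a_l\sqrt{\frac DN}+\Bigl(\frac{4^ls^2a_l^2}\lambda\Bigr)^{1/3}\Bigl(\frac DN\Bigr)^{2/3}\right).
$$
Since $4^la_l^2=2^{q-2}s^22^{-l(q-4)}$ and $q>4$, the series converge. Thus, if $N \geq s^2D$ then $\E\Xi \leq C(\kappa,q)\sqrt{s^2D/N}$, and Markov's inequality completes the proof.
\endproof

\subsection{The lower bound}

\noindent{\bf Proof of the second part of Theorem \ref{thm:main}.}
It suffices to construct a pair $(X,Y)$ with $|Y| \leq \sigma$ and $\E YX=0$, in which $X$ is sub-isotropic and satisfies the small-ball condition with an absolute constant, and for which some empirical minimizer has norm at least $r/10$ with probability at least $0.91$.

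Indeed, let $\Gamma=\E X \otimes X$ and $\rho=1/(100N)$. With probability $\rho$, replace $(X,Y)$ by
$$
\left(\rho^{-1/2}(I-(1-\rho)\Gamma)^{1/2}G,\ 0\right).
$$
The new vector is isotropic and still satisfies the small-ball condition with an absolute constant. Since $\E YX$ remains $0$, one has $t^*=0$ and $\xi=-Y$. And with probability at least $0.99$, no sample point is replaced.

Let $x_0 \in K$ be a unit vector and let $\Pi$ be the orthogonal projection onto $x_0^\perp$. The vector from Definition \ref{def:D}, multiplied by a random sign, satisfies \eqref{eq:approx} with $M=D$. Put $k=\lfloor c_0D\rfloor$. Let $Z$ be given by Theorem \ref{thm:boost} if $k \geq 1$, and let $Z=0$ otherwise. For independent $\eps$, $Z$ and $G$, set
$$
V=\eps x_0+\Pi(Z+G).
$$
Then $\E\inr{V,t}^2 \leq 2\|t\|_2^2$ and $\E\inr{V,x_0}V=x_0$. Also, $V$ satisfies the small-ball condition with an absolute constant, because adding an independent, symmetric variable decreases a tail probability by a factor of at most $2$.

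For $y \in x_0^\perp$ one has $\inr{V,y}=\inr{Z+G,y}$. Hence, given at most $k$ independent copies $V_i$ of $V$, with probability at least $0.99$ there is
\begin{equation} \label{eq:y}
y \in K \cap x_0^\perp \quad \mbox{with} \quad \inr{V_i,y}=-\inr{V_i,x_0} \ \mbox{ for every } i.
\end{equation}

{\it Low noise.} If $N \leq c_0D$ then $N \leq k$. Take $X=V/2$ and $Y=0$. On the event \eqref{eq:y}, the point $r(x_0+y)/2$ belongs to $T$, has zero empirical loss, and has norm at least $r/2$.

{\it High noise.} The remaining case is $\sigma \geq r$ and $N \leq c_0D\sigma^2/r^2$. Put $p=r^2/(100\sigma^2)$, $a=0.99-p$ and $\mu=r/5$. Let $(X,Y)$ be of one of three types:
$$
\begin{array}{llll}
\mbox{(A)} & \mbox{with probability } a, & X=\eps x_0/(2\sqrt a), & Y=\mu\inr{X,x_0};
\\[2pt]
\mbox{(B)} & \mbox{with probability } p, & X=V/(2\sqrt p), & Y=-\mu\inr{X,x_0};
\\[2pt]
\mbox{(C)} & \mbox{with probability } 0.01, & X=G/20, & Y=0.
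\end{array}
$$
Then $X$ is sub-isotropic, and type (C) ensures the small-ball condition. Moreover, $|Y| \leq \sigma$ and $\E YX=\mu x_0/4-\mu x_0/4=0$. The points of type (B) cancel the pull of those of type (A) in expectation, but ERM is able to fit them separately.

The expected number of points of type (B) is $Np \leq c_0D/100<(k+1)/100$. Thus, with probability at least $0.98$, there are at most $k$ of them and \eqref{eq:y} holds for them. Choose $y$ as a function of those points, and set
$$
t_0=\mu x_0+2\mu y \in T.
$$
Observe that $t_0$ fits every point of type (A) or (B) exactly. Since $\|t_0\|_2^2 \leq 5\mu^2$ and $t_0$ does not depend on the gaussian vectors of type (C), its expected total loss on this event is at most $0.01N \cdot 5\mu^2/400$. Excluding an event of probability $0.01$, that loss is at most $N\mu^2/80$.

Finally, by Markov's inequality, with probability at least $0.96$ at least $N/2$ points are of type (A). On those points alone, any $t$ with $\|t\|_2 \leq \mu/2$ has a total loss of at least $N\mu^2/32$. Therefore, with probability at least $0.93$, every empirical minimizer satisfies $\|\hat t\|_2>\mu/2=r/10$.
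\endproof

\section{Additional proofs} \label{sec:add}

Again, write $K=K_r$ and $D=D(T,r)$, and put $\|x\|_*=\sup_{t \in K}\inr{x,t}$. Let $Z_1,...,Z_D$ be independent copies of the vector from Definition \ref{def:D}.

\subsection{Proof of Theorem \ref{thm:general}}

If $K \subset AB_2^n$, then by \eqref{eq:dual},
$$
\frac{D^2}2 \leq \E\Bigl\|\sum_{i=1}^D\eps_iA^TZ_i\Bigr\|_2^2 \leq D\|A\|_{HS}^2,
$$
and so $D \leq 2h^2(K)$.

Next, take $X=G$ and let $N \to \infty$. Then $\sup_KL$ is distributed as $\|G\|_*$, and $Q(t) \to \|t\|_2^2 \leq 1$ uniformly on $K$, almost surely. Thus $\Theta$ converges in distribution to $\|G\|_*$, and Theorem \ref{thm:theta} gives $\ell_*^2(K) \leq CD$.

For the remaining inequality, let
$$
\pi_2^2=\sup\Bigl\{\sum_j\|x_j\|_*^2 : \ \sum_j\inr{x_j,t}^2 \leq \|t\|_2^2 \mbox{ for every } t \in \R^n\Bigr\}.
$$
By Pietsch's domination theorem \cite{Pie}, there is a probability measure $\nu$ on $B_2^n$ for which $\|x\|_*^2 \leq \pi_2^2\int\inr{x,u}^2d\nu(u)$ for every $x$. Hence $h(K) \leq \pi_2$. Choose an admissible finite family with $\|x_j\|_*>0$ and $h_0^2:=\sum_j\|x_j\|_*^2 \geq h^2(K)/4$. Let $U=\eps h_0x_j/\|x_j\|_*$ with probability $\|x_j\|_*^2/h_0^2$.

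The vector $U$ is symmetric and sub-isotropic, and $\|U\|_*=h_0$. For $X=U$, $N=1$ and $b=1/(2h_0)$, one has $\Lambda_b=h_0/2$. By Lemma \ref{lemma:Phi},
$$
h_0/2 \leq C\left(\sqrt D+(2h_0D^2)^{1/3}\right),
$$
which implies that $h_0 \leq C'D$. This proves \eqref{eq:general}.

The same vector justifies the claim on $\beta_N^*$ made in Section \ref{sec:examples}. Let $X'=\sqrt{N/2}\,U$ with probability $1/N$ and $X'=0$ otherwise. Add an independent, centred gaussian vector that makes the sum $X$ isotropic. Its covariance is at least $I/2$, so $X$ satisfies the small-ball condition with an absolute constant. With probability at least $1/e$, exactly one of $N$ copies of $X'$ is nonzero. By Jensen's inequality, $\E\|\sum_{i=1}^N\eps_iX_i\|_* \geq ch(K)\sqrt N$, and this exceeds $\gamma N$ when $N<c^2h^2(K)/\gamma^2$.

If $T$ is an ellipsoid with semi-axes $(a_j)$, let ${\cal E}$ be the ellipsoid with the same axes and with semi-axes $\min\{1,a_j/r\}$. Then ${\cal E} \subset K \subset \sqrt2{\cal E}$. Thus $h(K) \sim \ell_*(K)$, and \eqref{eq:general} applies.

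Finally, let $T$ be the nuclear norm ball of radius $R \geq r$. Here $n=d^2$, $\E\|Z_i\|_2^2 \leq d^2$, and $\|\E Z_iZ_i^T\|_{op},\|\E Z_i^TZ_i\|_{op} \leq d$. Set $\bar Z_i=Z_i\IND_{\{\|Z_i\|_2 \leq 4d\}}$. With probability at least $1/4$, the sample is shattered and at most $D/4$ of its points are truncated. By \eqref{eq:dual} and the matrix Bernstein inequality (\cite{Tro}, Theorem 6.1.1),
$$
\frac{3D}{16} \leq \frac Rr\,\E\Bigl\|\sum_{i=1}^D\eps_i\bar Z_i\Bigr\|_{op} \leq C\frac Rr\left(\sqrt{Dd\log(2d)}+d\log(2d)\right).
$$
Therefore $D \leq \min\{d^2,C'(R/r)^2d\log(2d)\}$. On the other hand, $K$ contains the Euclidean unit ball of the matrices supported on $\min\{d,\lfloor R^2/r^2\rfloor\}$ fixed rows. Hence $\ell_*^2(K) \geq cd\min\{d,R^2/r^2\}$.
\endproof

\subsection{Proof of Theorem \ref{thm:sym}}

We may assume that $r=1$. Denote by $\Delta$ the maximum in the statement.

{\it The lower bound.} Decreasing the absolute values of the coordinates keeps a point in $T$. Thus there is $x \in T$ with $0 \leq x_j \leq n^{-1/2}$ and $n\|x\|_2^2=\Delta$; in particular, $x \in K$. Let $I$ and $J$ be independent and uniformly distributed in $\{1,...,n\}$. The vector
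$$
X=\eps\,\frac{nx_I}{\|x\|_2}\,e_J
$$
is symmetric and isotropic. Take $N=n$ copies, and call $i$ {\it isolated} if $I_i \neq I_l$ and $J_i \neq J_l$ for every $l \neq i$. Given $(I_i,J_i)$, this has probability $(1-1/n)^{2(n-1)} \geq e^{-2}$. Set
$$
t=\sum_{i \ {\rm isolated}}\eps_ix_{I_i}e_{J_i}.
$$
It is a signed permutation of a coordinate projection of $x$, and so $t \in K$. Note that $\inr{X_i,t}=nx_{I_i}^2/\|x\|_2$ if $i$ is isolated, and that $\inr{X_i,t}=0$ otherwise. Hence
$$
Q(t) \leq \frac n{\|x\|_2^2}\sum_{j=1}^nx_j^4 \leq 1 \quad \mbox{and} \quad \E L(t) \geq e^{-2}\sqrt n\,\|x\|_2=e^{-2}\sqrt\Delta.
$$
By Theorem \ref{thm:theta}, $\Delta \leq CD$.

{\it The upper bound.} By Markov's inequality there is a shattered realization $z_1,...,z_D$ of the sample with $\sum_i\|z_i\|_2^2 \leq 4Dn$. The operator $Aa=\sum_ia_iz_i$ is injective, and at most $D/4$ of its singular values exceed $4\sqrt n$. By Kashin's theorem \cite{Kas}, $\R^D$ has a subspace of dimension at least $3D/4$ on which $\|a\|_1 \geq c\sqrt D\|a\|_2$, for an absolute constant $c$. Intersect it with the span of the right singular vectors whose singular values are at most $4\sqrt n$, and let $E$ be the image of the intersection under $A$. Then $m=\dim E \geq D/2$, and by \eqref{eq:dual},
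$$
\|z\|_* \geq \frac c4\sqrt{\frac Dn}\,\|z\|_2 \quad \mbox{for every } z \in E.
$$

Let $z$ be an extreme point of $E \cap B_\infty^n$. At least $m$ of its coordinates are $\pm1$, so the non-increasing rearrangement $z^*$ of $(|z_j|)$ is constant on the first $m$ coordinates. By the symmetries of $K$, $\|z\|_*=\inr{z^*,t}$ for some nonnegative, non-increasing $t \in K$. Averaging over permutations of the first $m$ coordinates, we may assume that $t_1=\dots=t_m$. By the Cauchy--Schwarz inequality, $n\|t\|_2^2 \geq c^2D/16$.

If $t_1 \geq n^{-1/2}$ then $\Delta \geq m \geq D/2$. Otherwise, $\Delta \geq n\|t\|_2^2 \geq c^2D/16$.

As for $T=RB_p^n$, the upper estimate on $\Delta$ holds because $\min\{1,y^2\} \leq |y|^p$. The lower one is exhibited by a vector that has $\min\{n,\lfloor(R\sqrt n/r)^p\rfloor\}$ coordinates equal to $r/\sqrt n$ and the others equal to $0$.
\endproof

\section{Concluding Remarks}

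The first part of Theorem \ref{thm:main} holds for a compact, convex set $T$ that is not symmetric, with $D((T-T)/2,r)$ in place of $D(T,r)$ and with the same proof. The second part uses symmetry, through Lemma \ref{lemma:robust}, and we do not know its correct form for such sets.

\vskip0.3cm

The lower bound concerns ERM and is not a minimax statement. As in \cite{Men}, the target is arbitrary, and the high-noise construction uses a noise that depends on $X$. If one allows only independent, centred noise, the upper bound and the noise-free lower bound remain valid, but we make no claim that the high-noise bound is sharp for every body. The endpoint $q=4$ is also left open.

\vskip0.3cm

Finally, Theorem \ref{thm:boost} and Theorem \ref{thm:theta} do not use the small-ball condition. In the upper bound it appears once, in the inequality $\E|\inr{X,u}| \geq \kappa^2$ for unit vectors $u \in K_r$, and that inequality is all that is needed.

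{\footnotesize
\begin{thebibliography}{99}
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, J. ACM 44, 1997.
\bibitem{BM} D. Bartl, S. Mendelson, Do we really need the Rademacher complexities?, arXiv:2502.15118.
\bibitem{Elt} J. Elton, Sign-embeddings of $\ell_1^n$, Trans. Amer. Math. Soc. 279, 1983.
\bibitem{FXZT} S. Fu, H. Xu, Q. Zhang, D. Tao, Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails, arXiv:2609.03504.
\bibitem{HW} Q. Han, J. A. Wellner, Convergence rates of least squares regression estimators with heavy-tailed errors, Ann. Statist. 47, 2019.
\bibitem{Kas} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41, 1977.
\bibitem{LM1} G. Lecu\'e, S. Mendelson, Learning subgaussian classes: upper and minimax bounds, arXiv:1305.4825.
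\bibitem{LM2} G. Lecu\'e, S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19, 2017.
\bibitem{LT} M. Ledoux, M. Talagrand, {\it Probability in Banach spaces}, Springer, 1991.
\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, Proceedings of COLT, 2015.
\bibitem{Men} S. Mendelson, Learning without concentration, J. ACM 62, 2015.
\bibitem{Men-rem} S. Mendelson, A remark on the diameter of random sections of convex bodies, Lecture Notes in Math. 2116, Springer, 2014.
\bibitem{Men-mult} S. Mendelson, On multiplier processes under weak moment assumptions, arXiv:1601.06523.
\bibitem{MV} S. Mendelson, R. Vershynin, Entropy and the combinatorial dimension, Invent. Math. 152, 2003.
\bibitem{Pie} A. Pietsch, Absolut $p$-summierende Abbildungen in normierten R\"aumen, Studia Math. 28, 1967.
\bibitem{Pis} G. Pisier, On the dimension of the $\ell_p^n$-subspaces of Banach spaces, for $1 \leq p<2$, Trans. Amer. Math. Soc. 276, 1983.
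\bibitem{RV} M. Rudelson, R. Vershynin, Combinatorics of random processes and sections of convex bodies, Ann. of Math. 164, 2006.
\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES 81, 1995.
\bibitem{Tik} K. Tikhomirov, The smallest singular value of random rectangular matrices with no moment assumptions on entries, Israel J. Math. 212, 2016.
\bibitem{Tro} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8, 2015.
\bibitem{Zhao} J. Zhao, Small-ball marginals do not control restricted eigenvalues by Euclidean Gaussian width, arXiv:2609.11795.
\end{thebibliography}
}

\end{document}
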